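# A Short Proof of the Exactness of the Cyclic Permutation Test

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lei and Bickel (2021) showed that their Cyclic Permutation Test (CPT) controls the Type I error in finite samples, for any fixed design and any exchangeable errors. We prove their main theorem and its consequence for the Type I error in three short paragraphs, with no auxiliary lemma, no dimension count and no condition on the sample size. The observation behind the proof is that their linear system collapses on eigenvectors of the shift. It also shows what the sample size is needed for. With $q$ nuisance covariates and $1/\alpha\ge 3$ statistics, $n\ge (q+1)/\alpha$ observations give a test of size equal to $\alpha$ for every design, provided the errors have a density. With fewer observations, the test never rejects for almost every design.

## 1 Introduction

Let $y\in\mathbb R^n$ follow the linear model
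$$y=\beta_0\mathbf 1+X\beta+\epsilon ,$$
where $X\in\mathbb R^{n\times p}$ is non-random and $\mathbf 1$ is the vector of ones. The hypothesis of interest is
$$H_0: R^T\beta=0,\qquad R\in\mathbb R^{p\times r}\text{ of rank } r\ge 1 .$$
Put $q=p-r$, and let the columns of $Z\in\mathbb R^{n\times q}$ span $\{X\beta:R^T\beta=0\}$. For the hypothesis $\beta_1=\dots=\beta_r=0$, we take $Z$ to be the last $q$ columns of $X$. The errors are assumed throughout to be exchangeable:

**A1.** Permuting the coordinates of $\epsilon$ does not change its law.

Several tests have finite-sample guarantees under A1. Those closest to this article are the following.

- The CPT of Lei and Bickel (2021) ranks $m+1$ linear statistics whose coefficients solve a linear system. Their Theorem 1 states that a non-zero solution exists if $n>mq$, and that every solution gives statistics with a cyclically invariant null law.
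- The tests of Wen, Wang and Wang (2025) and Guan (2024) allow up to about $n/2$ covariates. The first is conservative, and the second guarantees level $2\alpha$.
- Pouliot (2024) projects the tested covariate off all permuted copies of the nuisance covariates. Halkiewicz (2026) specializes this construction to sign flips.
- Li, Zhou and Zhang (2026) reformulate the CPT and its proof for finite permutation groups, and extend it to non-exchangeable errors.

We give a shorter proof of the theorem of Lei and Bickel, stated below as Theorem 1. Its existence statement turns out to hold for a trivial reason, and the trivial solution gives a test that never rejects. Theorem 2 shows that the shortcut loses nothing. Below a sharp threshold on $n$, almost every design has only solutions of this kind, so no proof could supply better ones. At or above the threshold, the same idea gives a stronger conclusion than the original dimension count.

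All proofs are in Appendix A and use only elementary linear algebra and probability. The proof of Theorem 1 does not depend on the other results.

## 2 Cyclic Permutation Test

### 2.1 Main idea

Fix $m\ge1$ and write $N=m+1$ and $t=\lfloor n/N\rfloor$. Cut a vector of length $n$ into $N$ blocks $v_0,\dots,v_m$ of length $t$ and a remainder $w$. Let $P$ be the permutation matrix that shifts the blocks:
$$P(v_0,v_1,\dots,v_m,w)=(v_1,\dots,v_m,v_0,w),\qquad P^N=I .$$
The CPT starts from a non-random $\eta\in\mathbb R^n$ such that
$$Z^T\eta=Z^TP\eta=\dots=Z^TP^m\eta. \tag{1}$$
This is the system of Lei and Bickel. They write $\Pi_j$ for $P^j$ and treat the common value $\gamma=Z^T\eta$ as a further unknown.

For $j=0,\dots,m$, define
$$S_j=y^TP^j\eta,\qquad T_j=|S_j-\operatorname{median}(S_0,\dots,S_m)|,\qquad K_j=\#\{i:T_i\ge T_j\}.$$
At level $\alpha\in(0,1)$, the test rejects when $K_0\le\alpha N$.

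Our idea is to solve (1) one eigenvector at a time. If $Pu=\lambda u$, then $Z^TP^ju=\lambda^jZ^Tu$, so for $u$ the whole system reads
$$(\lambda-1)\,Z^Tu=0 .$$
For $\lambda=1$ there is nothing to solve. For $\lambda\ne1$ there are only $q$ equations, however large $m$ is.

### 2.2 Construction for Type I error control

The eigenvalue $1$ is enough for the main theorem.

**Theorem 1.** *Under A1, the following hold for every design.*

*(a) The system (1) has a non-zero solution for every $n$, and in particular when $n>mq$.*

*(b) For any solution, under $H_0$, all cyclic shifts of $S=(S_0,\dots,S_m)$ have the same law.*

*(c) For any solution, the Type I error is at most $\alpha$. It equals $\alpha$ if $k=\alpha N$ is an integer and the $k$th and $(k+1)$th largest of the $T_j$ differ almost surely.*

Parts (a) and (b) are Theorem 1 of Lei and Bickel, with the hypothesis on $n$ removed. Part (c) is what their Propositions 1–3 then give, with their no-ties condition required only at the cut-off.

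**Remark 1.** The proof applies verbatim to any permutation matrix $P$ with $P^N=I$. It also applies with the mean in place of the median, and to the one-sided choice $T_j=S_j$.

### 2.3 Construction of non-degenerate solutions

If $P\eta=\eta$, all the $S_j$ coincide and the test cannot reject. Useful solutions come from the other eigenvalues. Let $\Lambda$ be the set of the $m$ complex $N$th roots of unity other than $1$, and put
$$F_\lambda=\{u\in\mathbb C^n: Pu=\lambda u,\ Z^Tu=0\}\qquad(\lambda\in\Lambda).$$
For $\lambda\in\Lambda$, the equation $Pu=\lambda u$ says that $u=(v,\lambda v,\dots,\lambda^mv,0)$ for some $v\in\mathbb C^t$. If $Z_0,\dots,Z_m\in\mathbb R^{t\times q}$ are the row blocks of $Z$, it follows that
$$\dim F_\lambda=t-\operatorname{rank}(Z_0+\lambda Z_1+\dots+\lambda^mZ_m)\ \ge\ t-q. \tag{2}$$

**Proposition 1.** *The real solutions of (1) are exactly the sums*
$$\eta=u_1+\sum_{\lambda\in\Lambda}u_\lambda ,$$
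*where $u_1$ is real, $Pu_1=u_1$, $u_\lambda\in F_\lambda$ and $u_{\bar\lambda}=\overline{u_\lambda}$. The summands are determined by $\eta$.*

Call a solution *non-degenerate* if $u_\lambda\neq0$ for all $\lambda\in\Lambda$.

**Theorem 2.**

*(a) If $n\ge N(q+1)$, every $Z$ admits a non-degenerate solution.*

*(b) Suppose that $\eta$ is non-degenerate, and that $\epsilon$ satisfies A1 and has a density on $\mathbb R^n$. Then the Type I error equals $\alpha$ whenever $\alpha N\in\{1,\dots,N-2\}$.*

*(c) If $n<N(q+1)$, then for Lebesgue-almost every $Z$ and every ordering of its rows, all solutions satisfy $P\eta=\eta$. The test then rejects for no $y$.*

For example, take $\alpha=0.05$, $N=20$, $n=1000$, $p=52$ and $r=1$. The condition $n/p\ge 1/\alpha-1$ of Lei and Bickel holds, yet part (c) applies. This does not contradict their theorem, since they call a test exact when its Type I error is at most $\alpha$.

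Part (b) needs the weaker tie condition of Theorem 1(c). When $N$ is even, the two middle statistics are equally far from the median, so the $T_j$ always contain a tie.

### 2.4 Construction for high power when $r=1$

The solution that Lei and Bickel use in practice corresponds to one choice of the $u_\lambda$. Consider $H_0:\beta_1=0$, and let $x$ be the first column of $X$. They maximize $\delta$ over unit vectors $\eta$ that satisfy (1) and
$$x^T\eta-x^TP^j\eta=\delta\qquad(j=1,\dots,m). \tag{3}$$
Their Theorem 2 solves this problem by a regression on $mp-1$ columns. In terms of eigenvectors it separates.

**Proposition 2.** *Let $x_\lambda$ be the orthogonal projection of $x$ on $F_\lambda$. If some $x_\lambda$ is zero, the maximum of $\delta$ is zero. Otherwise the maximum and the unique maximizer are given by*
$$\delta^*=N\Big(\sum_{\lambda\in\Lambda}\|x_\lambda\|^{-2}\Big)^{-1/2},\qquad \eta^*=\frac{\delta^*}{N}\sum_{\lambda\in\Lambda}\frac{x_\lambda}{\|x_\lambda\|^{2}} .$$

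Thus the optimal solution is non-degenerate whenever the maximum is positive, and Theorem 2(b) applies to it.

## 3 Discussion

### 3.1 Connection to earlier proofs

Lei and Bickel reach the Type I error bound through four propositions, and they obtain a solution by comparing $Nq$ equations with $n+q$ unknowns. The substitution in our proof of Theorem 1(b) is the one in their Proposition 4. The averaging in Theorem 1(c) goes back to Hoeffding (1952). We claim no novelty for either step. What the present proof removes is the dimension count with its hypothesis, the reduction to $n$ divisible by $N$, and the separate statements on stochastic dominance and transformed statistics.

The count guarantees a solution space of dimension at least $n-mq$, while the vectors fixed by $P$ already fill $n-mt$ dimensions. It therefore guarantees another solution only when $t>q$, which is the range of Theorem 2(a). Even there, a solution not fixed by $P$ can be useless: if $N$ is even and $P\eta=-\eta$, all the $T_j$ are equal. Non-degeneracy excludes such cases.

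Diagonalizing a cyclic shift is classical (Davis, 1979), although we have not seen it applied to the CPT. Guan (2024, §6.1) observed in simulations that the CPT keeps its level when $n/p<19$, and traced this to its invariance constraints. Theorem 1 agrees with that observation.

### 3.2 Size equal to $\alpha$ with fewer observations

Theorem 2(c) concerns the block shift. At the usual levels, another permutation gives size equal to $\alpha$ throughout the range $n/p\ge1/\alpha-1$. It acts separately on two disjoint sets of rows, a device used for other purposes by Li, Zhou and Zhang (2026) and Halkiewicz (2026).

**Proposition 3.** *Let $N=1/\alpha=ab$, where $2\le a<b$ are coprime integers. Suppose that $n\ge(a+b)(q+1)$, which holds whenever $n/p\ge 1/\alpha-1$. For every design there are a permutation matrix $P$ with $P^N=I$ and a solution of (1) with the following property. The test centred at the mean has Type I error equal to $\alpha$ for all $\epsilon$ that satisfy A1 and have a density.*

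It suffices that $n\ge9(q+1)$ for $\alpha=0.05$, and that $n\ge29(q+1)$ for $\alpha=0.01$. We make no claim about the power of this variant.

## Appendix A. Technical Proofs

**Proof of Theorem 1.** (a) Since $P\mathbf 1=\mathbf 1$, the vector $\eta=\mathbf 1$ solves (1).

(b) Under $H_0$, $y=\mu+\epsilon$ with $\mu$ in the span of $\mathbf 1$ and the columns of $Z$. By (1) and $\mathbf 1^TP=\mathbf 1^T$,
$$S_j=\mu^T\eta+\epsilon^TP^j\eta .$$
Replacing $\epsilon$ by $P^T\epsilon$ preserves its law and turns each $S_j$ into $S_{j+1}$, with indices modulo $N$ because $P^N=I$. Iterating gives all the shifts.

(c) Shifting $S$ shifts $(K_0,\dots,K_m)$, so by (b) the $K_j$ have a common law. Hence $N\,\mathbb P(K_0\le\alpha N)=\mathbb E|J|$, where $J=\{j:K_j\le\alpha N\}$. If $J$ is non-empty and $j$ minimizes $T_j$ over $J$, then $|J|\le K_j\le\alpha N$. Under the extra condition, $J$ almost surely contains the indices of the $k$ largest values, so $|J|=\alpha N$. ∎

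**Proof of Proposition 1.** The matrix $P$ is real and orthogonal, with $P^N=I$. Hence every $\eta$ is uniquely a sum of mutually orthogonal vectors $u_\lambda$ with $Pu_\lambda=\lambda u_\lambda$ and $\lambda^N=1$. By uniqueness, $\eta$ is real if and only if $u_{\bar\lambda}=\overline{u_\lambda}$ for all $\lambda$. Moreover,
$$Z^TP^j\eta=Z^Tu_1+\sum_{\lambda\in\Lambda}\lambda^jZ^Tu_\lambda .$$
The $N$ sequences $(\lambda^j)_{j=0}^m$ with $\lambda^N=1$ form a Vandermonde matrix and are linearly independent. So this expression is constant in $j$ if and only if $Z^Tu_\lambda=0$ for all $\lambda\in\Lambda$. ∎

**Proof of Theorem 2.** (a) Here $t>q$, so by (2) each $F_\lambda$ contains some $u_\lambda\ne0$. Choose conjugate vectors for conjugate $\lambda$. If $-1\in\Lambda$, choose $u_{-1}$ real, which is possible because $F_{-1}$ is defined by real equations. Take $\eta=\sum_{\lambda\in\Lambda}u_\lambda$.

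(b) Let $c\in\mathbb R^N$ be a non-zero contrast, meaning that $\sum_jc_j=0$. The polynomial $c(z)=\sum_jc_jz^j$ has degree at most $m$ and vanishes at $1$, so it does not vanish on all of $\Lambda$. Therefore
$$\sum_{j=0}^m c_jP^j\eta=\sum_{\lambda\in\Lambda}c(\lambda)u_\lambda\ne0 . \tag{4}$$
Since $y$ has a density, $c^TS\ne0$ almost surely.

The median is $(S_g+S_h)/2$ for middle indices $g$ and $h$, with $g=h$ when $N$ is odd. A tie $T_i=T_j$ with $i\ne j$ forces
$$S_i-S_j=0\qquad\text{or}\qquad S_i+S_j-S_g-S_h=0 .$$
There are finitely many contrasts of these forms. The first is always non-zero, and the second is non-zero unless $\{i,j\}=\{g,h\}$. Almost surely, then, the only possible tie is between $T_g$ and $T_h$, which are the two smallest of the $T_j$. Theorem 1(c) gives equality for $k\le N-2$.

(c) Here $t\le q$. If $t=0$, then $P=I$. Otherwise fix $\lambda\in\Lambda$. The leading $t\times t$ minor of $\sum_j\lambda^jZ_j$ is a polynomial in the entries of $Z$. It equals $1$ when $Z_0=(I_t\ \,0)$ and the other blocks vanish, so it is non-zero outside a null set. There are finitely many $\lambda$ and finitely many row orderings. By (2), outside a finite union of null sets, every $F_\lambda$ is zero for every ordering.

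Proposition 1 then gives $P\eta=\eta$. All the $T_j$ vanish, so $K_0=N>\alpha N$. ∎

**Proof of Proposition 2.** Condition (3) says that $x^TP^j\eta$ is a constant plus $\delta$ times the indicator of $j=0$. This indicator equals $N^{-1}(1+\sum_{\lambda\in\Lambda}\lambda^j)$. Comparing coefficients as in Proposition 1, we find that (3) is equivalent to $x^Tu_\lambda=\delta/N$ for all $\lambda\in\Lambda$.

Since $x$ is real and $u_\lambda\in F_\lambda$, we have $x^Tu_\lambda=\overline{x_\lambda}^{\,T}u_\lambda$. If some $x_\lambda=0$, this forces $\delta=0$, which $\eta=\mathbf 1/\sqrt n$ attains. Otherwise, orthogonality and the Cauchy–Schwarz inequality give
$$1=\|u_1\|^2+\sum_{\lambda\in\Lambda}\|u_\lambda\|^2\ \ge\ \frac{\delta^2}{N^2}\sum_{\lambda\in\Lambda}\|x_\lambda\|^{-2}.$$
Equality holds exactly when $u_1=0$ and $u_\lambda=\delta x_\lambda/(N\|x_\lambda\|^2)$ for all $\lambda\in\Lambda$. This choice gives a real $\eta$, because $x_{\bar\lambda}=\overline{x_\lambda}$. ∎

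**Proof of Proposition 3.** Since $(a-1)(b-1)\ge2$, we have $a+b\le N-1$. Together with $q+1\le p$, this proves the claim about $n/p$.

Split the rows into two sets, of sizes at least $a(q+1)$ and $b(q+1)$. Let $P'$ and $P''$ be the block shifts on these sets, with $a$ and $b$ blocks respectively. Theorem 2(a) gives non-degenerate solutions $\eta'$ and $\eta''$ for the corresponding rows of $Z$. Then $P=P'\oplus P''$ satisfies $P^N=I$, and $\eta=(\eta',\eta'')$ solves (1).

Let $A_j$ and $B_j$ be the linear statistics of the two sets, indexed modulo $a$ and modulo $b$, with means $\bar A$ and $\bar B$. Then $S_j=A_j+B_j$ and $T_j=|D_j|$, where
$$D_j=(A_j-\bar A)+(B_j-\bar B).$$
For $0\le i<j\le m$, each of $D_i\pm D_j$ is a contrast in $A$ plus a contrast in $B$, and these two contrasts are not both zero. For the difference, this is because $i$ and $j$ cannot agree modulo both $a$ and $b$. For the sum, $B_i+B_j-2\bar B$ is a non-zero contrast because $b\ge3$.

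By (4) and the disjointness of the two sets of rows, $D_i\pm D_j$ are non-zero linear functions of $y$. Hence the $T_j$ are almost surely distinct, and Theorem 1(c) with Remark 1 completes the proof. ∎

## References

Davis, P. J. (1979). *Circulant Matrices*. Wiley.

Guan, L. (2024). A conformal test of linear models via permutation-augmented regressions. *The Annals of Statistics* **52**. arXiv:2309.05482.

Halkiewicz, S. M. S. (2026). Exact inference in fixed-effect regressions with concentrated identifying variation. arXiv:2608.04839.

Hoeffding, W. (1952). The large-sample power of tests based on permutations of observations. *The Annals of Mathematical Statistics* **23**, 169–192.

Lei, L. & Bickel, P. J. (2021). An assumption-free exact test for fixed-design linear models with exchangeable errors. *Biometrika* **108**, 397–412. Results are numbered here as in arXiv:1907.06133.

Li, Z., Zhou, H. & Zhang, Z. (2026). Group permutation testing in linear model: sharp validity, power improvement, and extension beyond exchangeability. arXiv:2601.17734.

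Pouliot, G. A. (2024). An exact $t$-test. Working paper, University of Chicago.

Wen, K., Wang, T. & Wang, Y. (2025). Residual permutation test for regression coefficient testing. *The Annals of Statistics* **53**. arXiv:2211.16182.
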